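# Gradient Noise Accelerates Aligned Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligned multi-objective optimization (AMOO) reweights objectives that have a common minimizer. Its known guarantees improve on equal weighting by factors depending only on the number of objectives, and they deteriorate with noise. We show that gradient noise can instead make adaptive weighting polynomially faster than every weighting rule with exact gradients, and we determine the limit of this acceleration. Let $r$ be the distance from the initial point to the $\epsilon$-optimal set, and suppose it grows as a power of $1/\epsilon$. With exact gradients and stable steps, every rule needs order $r^2/\epsilon$ iterations, which fixed weights attain. With noise of size $\sigma\gg\sqrt\epsilon$, the limit falls to $r^2/(\sigma\sqrt\epsilon)$. Up to a statistical term, the existing DUNAMOO algorithm attains this limit on regression problems with a noisy intercept and small features. A second rule attains it on every linear regression problem with unit rows and Gaussian label noise. On two quadratics in the plane with condition number $\kappa$, DUNAMOO needs $\Theta(\sqrt\kappa)$ iterations, every exact-gradient rule needs $\Omega(\kappa)$, and every preassigned schedule with the same noise needs $\Omega(\kappa^{3/2})$.

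## 1 Introduction

Training on several losses requires weights, and many methods adapt them during training. Aligned multi-objective optimization (Efroni et al., 2025) isolates the effect of this practice on speed, because one point minimizes all $m$ objectives. Anonymous (2026) extended the theory to minibatch feedback with DUNAMOO, which chooses simplex weights from one batch and uses them on the next.

These results leave open whether adaptation is needed. Equal weights already retain a $1/m$ fraction of the best mixture's curvature, so curvature arguments cannot yield a gain larger than $m$. For $m\le5$, DUNAMOO's certified contraction is no better than that of equal weighting, and that comparison concerns upper bounds only (Anonymous, 2026, Appendix A.9). In practice, tuned fixed weights are hard to beat (Kurin et al., 2022; Xin et al., 2022).

> *On a given problem, how fast can adaptive weighting be,*
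> *and can it outrun every choice of weights made in advance?*

We find that adaptation has an unbounded advantage even for two objectives, and that the advantage comes from noise. Noise keeps the iterate fluctuating in directions of high curvature. Weights correlated with these fluctuations convert them into steady motion along directions of low curvature. This happens although every update is conditionally unbiased.

Three questions arise. First, how can an analysis extract progress from noise that it would normally count as error? Second, what limits this progress for an arbitrary rule? Third, can the limit be reached without special geometry? Section 5.2 treats them in turn.

**Contributions.**

- **Acceleration of DUNAMOO.** On a class of regression problems with any dimension and any number of objectives, its optimization cost is $r^2/(\sigma\sqrt\epsilon)$, which decreases with the noise level (Theorem 1).
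- **Speed limits on every problem.** We prove lower bounds on each smooth self-concordant aligned problem, for all delayed weighting rules, including rules that know the solution (Theorem 2).
- **The optimal iteration count for linear regression.** For every design with unit rows, we determine the best count under label noise, up to constants, a burn-in and a statistical term (Theorem 3).
- **A separation of trajectories.** Two quadratics in the plane separate $\sqrt\kappa$, $\kappa$ and $\kappa^{3/2}$ (Corollary 1).

## 2 Related Work

**Aligned optimization.** Efroni et al. (2025) obtain deterministic rates in terms of mixture curvature. Kretzu et al. (2025) prove maximum-gap rates independent of $m$, and a lower bound growing as $\sqrt m$ for equal weights with Polyak steps. The closest work is Anonymous (2026), from which we take the stochastic model, the algorithm, and the use of its first-order optimality condition. Noise enters all of its bounds as a cost.

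**Data schedules and example selection.** Wen et al. (2026) and Zhu et al. (2026) optimize data schedules in models of SGD. Their schedules are fixed before training. Das et al. (2024) show that selecting large losses can shorten the time to reach a constant multiple of the optimal loss. Shumailov et al. (2021) show that data order can steer SGD, an idea related to our construction for Theorem 3.

**Noise rectification and proof tools.** Conversion of fluctuations into directed motion is the principle of Brownian ratchets (Reimann, 2002), including those driven by feedback (Cao et al., 2004). Bounding gradient iterates through an approximate minimizer is standard (see Ji et al., 2020). Our lower bound applies it to an extrapolated point. Appendix C uses the perceptron argument (Novikoff, 1962) and a covariance calculation of the kind used by Bach & Moulines (2013).

## 3 Preliminaries

**Notation.** Let $\mathcal S_m$ be the probability simplex. For $w\in\mathcal S_m$ and quantities $q_1,\dots,q_m$, write $q_w=\sum_iw_iq_i$. Unmarked norms are Euclidean, and $C$ denotes a universal constant that may change between lines. All runs start at $x_0=0$.

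### 3.1 Aligned objectives

The objectives $f_i:\mathbb R^n\to\mathbb R$ have gaps $\Delta_i=f_i-\min f_i$ and maximum gap $M=\max_i\Delta_i$.

**Assumption 1 (Alignment and smoothness).** The $f_i$ are convex and $\beta$-smooth, and have a common minimizer $x_\star$.

**Assumption 2 (Self-concordance).** Every restriction $\psi(s)=f_i(x+sd)$ is $C^3$ and satisfies $|\psi'''|\le2M_{\rm f}(\psi'')^{3/2}$.

Quadratics have $M_{\rm f}=0$. Define the mixture curvature $\mu_{\rm L}=\max_w\lambda_{\min}(\nabla^2f_w(x_\star))$ and the condition number $\kappa=\beta/\mu_{\rm L}$. We measure the difficulty of an individual problem by

$$r(\epsilon)=\min\{\|x\|:M(x)\le\epsilon\},\qquad \bar\epsilon=\min\{M(x):\|x\|\le r(\epsilon)/4\}.$$

In the *power-law regime*, $r(\epsilon)^2$ is proportional to $\epsilon^{-p}$, up to constants, for some $p>0$ over a sufficiently wide range of accuracies. Then $\bar\epsilon=O(\epsilon)$, and changing $\epsilon$ by a constant factor changes $r$ by a constant factor. No theorem assumes this regime. We use it only to compare bounds.

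### 3.2 Weighting rules and stochastic feedback

Let $\mathcal F_k$ be the history before batch $k$, including any random choices of the algorithm, and let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The batch gives $\widehat J_k=[\widehat g_{k,1},\dots,\widehat g_{k,m}]$, with

$$\mathbb E_k\widehat g_{k,i}=\nabla f_i(x_k),\qquad \mathbb E_k\|\widehat g_{k,i}-\nabla f_i(x_k)\|^2\le\sigma_{\rm g}^2.\tag{1}$$

**Definition 1 (Weighting rules).** A *rule* performs $x_{k+1}=x_k-\eta_k\widehat J_kw_k$, where $w_k\in\mathcal S_m$ and $\eta_k\in[0,1/\beta]$ are $\mathcal F_k$-measurable. Its output $\hat x$ is a convex combination of $x_0,\dots,x_K$ with deterministic coefficients. A *schedule* is a rule with deterministic weights and steps. A *fixed weighting* is a schedule with constant weights.

In lower bounds, the rule may depend on the objectives, the noise law and $K$. We say it *reaches* $\epsilon$ if $M(\mathbb E\hat x)\le\epsilon$. By convexity, this follows from $\mathbb EM(\hat x)\le\epsilon$. For quadratics it also follows from $\mathbb E\sqrt{M(\hat x)}\le\sqrt\epsilon$.

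## 4 Noise Rectification by DUNAMOO

**The algorithm.** Let $\widehat\Delta_k$ be the estimated gaps. Starting from uniform $w_0$, DUNAMOO with its basic step $\eta=1/(2\beta)$ performs

$$x_{k+1}=x_k-\eta\widehat J_kw_k,\qquad w_{k+1}\in\arg\max_{w\in\mathcal S_m}\{2\widehat\Delta_k^\top w-\eta\|\widehat J_kw\|^2\},\tag{2}$$

with measurable tie-breaking. We report $\bar x_K=K^{-1}\sum_{k<K}x_k$.

**The mechanism.** Consider $f_\pm(u,v)=\frac12(u\pm\delta v)^2$ with small $\delta$. A gradient step on the larger objective changes $v$ by

$$-\eta\{\delta^2v+\delta|u|\operatorname{sign}(v)\}.$$

With exact gradients, $u$ quickly falls to order $\delta|v|$, and both terms have order $\delta^2$. Noise keeps $|u|$ of order $\sigma$, which raises the second term to order $\delta\sigma$. Delayed weights need to anticipate the sign of $u$. The gradient penalty in Eq. (2) does this for them.

**Regression with an intercept.** More generally, let $x=(u,v)\in\mathbb R\times\mathbb R^{n-1}$ and

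$$f_i(x)=\tfrac12t_i(x)^2,\qquad t_i(x)=u+\langle b_i,v\rangle-y_i,\qquad\|b_i\|\le\delta\le1,\tag{3}$$

where all residuals $t_i$ vanish at $x_\star$. Take $\beta=2$, so $\eta=1/4$. The feedback is

$$\widehat g_{k,i}=\nabla f_i(x_k)+(\xi_k,\zeta_{k,i}),\qquad \widehat\Delta_{k,i}=f_i(x_k)+\chi_{k,i}+\text{a common offset}.$$

Given $\mathcal F_k$, assume

$$\xi_k\sim N(0,\sigma^2),\qquad\mathbb E_k\zeta_{k,i}=0,\qquad\mathbb E_k\Big[\max_i|\chi_{k,i}|+\max_i\|\zeta_{k,i}\|^2\Big]\le\nu.\tag{4}$$

These errors may depend on one another. Define the residual spread $R(x)=\frac12\{\max_it_i(x)-\min_it_i(x)\}$. It depends only on $v$ and satisfies $R^2/2=\min_uM(u,v)$.

## 5 Convergence Analysis

### 5.1 Main theorems

**Theorem 1 (Noise accelerates DUNAMOO).** *There are universal constants $\omega_0,C>0$ with the following property. Assume Eqs. (3)–(4), $\sigma,\epsilon>0$, and*

$$\sigma\delta^2+\nu/\sigma\le\sqrt\epsilon\le\omega_0\sigma.\tag{5}$$

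*Then, for every $K\ge1$, DUNAMOO satisfies*

$$\frac1K\sum_{k<K}\mathbb ER(x_k)\le C\left(\sqrt\epsilon+\frac{r(\epsilon)^2}{\sigma K}\right),\qquad
\mathbb E\sqrt{M(\bar x_K)}\le C\left(\sqrt\epsilon+\frac{r(\epsilon)^2}{\sigma K}+\frac\sigma{\sqrt K}\right).\tag{6}$$

Thus $r^2/(\sigma\sqrt\epsilon)+\sigma^2/\epsilon$ iterations give $\mathbb E\sqrt M=O(\sqrt\epsilon)$. The algorithm needs no knowledge of $r$, $\sigma$ or $\epsilon$. By comparison, the general bound on $\mathbb EM$ in Anonymous (2026, Corollary 1) requires order $\sigma^2\|x_\star\|^2/\epsilon^2$ iterations and loss errors of order $\epsilon$. Equation (5) permits loss errors of the larger order $\sigma\sqrt\epsilon$.

**Theorem 2 (Speed limits on every problem).** *Suppose Assumption 1 and Eq. (1) hold. Let $0<\epsilon<M(0)$ and $r=r(\epsilon)$.*

*(i) **Exact gradients.** If $\sigma_{\rm g}=0$, every rule that reaches $\epsilon$ has*

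$$K\ge\frac{\beta r^2}{4\bar\epsilon}.\tag{7}$$

*Conversely, for each $K\ge\beta r^2/(2\epsilon)$, some fixed weighting has $M(x_K)\le2\epsilon$.*

*(ii) **Schedules.** For quadratic objectives, Eq. (7) holds at every noise level for every schedule that reaches $\epsilon$.*

*(iii) **Adaptive rules.** Under Assumption 2, every rule that reaches $\epsilon$ has*

$$K\ge\frac{\beta r^2}{30(\bar\epsilon+\tilde\sigma\sqrt{\bar\epsilon})},\qquad\tilde\sigma=\frac{\sigma_{\rm g}}{\sqrt\beta}\left(1+\frac{M_{\rm f}\sigma_{\rm g}}{\sqrt\beta}\right).\tag{8}$$

**What the two theorems assert.** In the power-law regime, part (i) shows that adaptation with exact gradients gains only a constant factor over tuned fixed weights, whatever $m$ is. An analysis that assumes only a variance upper bound must cover zero noise, so it cannot certify a count below Eq. (7).

Now suppose also that Eqs. (3)–(5) hold and $r^2\sqrt\epsilon\ge\sigma^3$. DUNAMOO then matches Eq. (8) up to constants, so it is optimal among all rules on that individual problem. It beats every schedule and every exact-gradient rule by a factor of order $\sigma/\sqrt\epsilon$.

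### 5.2 Proof sketch

**1. Remove the fluctuations from the energy.** Let $c(x)$ be the midpoint of the largest and smallest residuals, and let $x^\circ$ be an $\epsilon$-optimal point. Intercept noise increases $\|x-x^\circ\|^2$ and $c(x)^2$ by the same expected amount, so it cancels from their difference. The optimality condition for Eq. (2) shows that this difference decreases by order $|c|R+R^2$ per step. Noise keeps $\mathbb E|c|$ of order $\sigma$. Progress is therefore linear in $R$, where the usual analysis gives only $R^2$.

**2. Compare with a point behind the start.** For every $z$, one step increases $\mathbb E\|x-z\|^2$ by at most $2M(z)/\beta+\sigma_{\rm g}^2/\beta^2$. Place $z$ at distance of order $sr$, opposite to the required direction of travel. The necessary increase is then of order $sr^2$, while self-concordance gives $M(z)=O(s^2\bar\epsilon)$. Optimizing $s$ yields Eq. (8).

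**3. Choose which noise to keep.** In linear regression, a unit step fits one noisy label exactly, and a second step on the same example overwrites the first. Deciding whether to repeat the step shifts the mean of the retained label by order $\sigma$. This lets a delayed rule follow a planned path on any design, as the next result shows.

### 5.3 The optimal count for linear regression

Let $A$ have unit rows $a_1,\dots,a_m$, let $Ax_\star=y$, and set $f_i(x)=\frac12(\langle a_i,x\rangle-y_i)^2$ and $\beta=1$. Each batch evaluates the gradients with labels $y_i+\xi_{k,i}$, where the $\xi_{k,i}$ are independent $N(0,\sigma^2)$ and $\sigma>0$. Define

$$L(\epsilon)=\min\{\|z\|_1:M(A^\top z)\le\epsilon\},\qquad\epsilon_0=\frac{\sigma^2}{2048},\qquad B=\frac{r(\epsilon_0)^2}{\sigma^2}.$$

**Theorem 3 (Optimal adaptive weighting under label noise).** *Let $0<\epsilon\le\epsilon_0$. Every rule that reaches $\epsilon$ has*

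$$K\ge\frac{L(\epsilon)}{2\sigma}-B.$$

*There is a rule, given $A,\sigma,\epsilon,L(\epsilon),B$ but not $y$, with $\mathbb EM(\hat x)\le2\epsilon$ and*

$$K\le C\left(\frac{L(\epsilon)}\sigma+B+\frac{m^2\sigma^2}\epsilon\right).$$

*Moreover, $L(2\epsilon)\le r(\epsilon)^2/\sqrt\epsilon$.*

The burn-in $B$ does not depend on $\epsilon$, and it vanishes when $M(0)\le\epsilon_0$. Whenever $L/\sigma$ dominates the other two terms, it is the optimal count, up to constants and a factor two in accuracy. No power law is needed for this conclusion. The last inequality shows that the order $r^2/(\sigma\sqrt\epsilon)$ is attainable on every design, apart from the statistical term.

The rule plans its path using a separate regression estimate. Its purpose is to establish what weighting can achieve, and it is not proposed as a practical solver.

## 6 A Separation in the Plane

Take $f_\pm(u,v)=\frac12\{u\pm\delta(v-1)\}^2$. Then $x_\star=(0,1)$ and $\mu_{\rm L}=\delta^2$, so $\kappa=2/\delta^2$ with $\beta=2$. Use sample losses $f_\pm+\xi u+\zeta v$, with independent $\xi\sim N(0,1)$ and $\zeta\sim N(0,\alpha\delta)$ shared by both objectives.

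**Corollary 1 (Three orders of complexity).** *There is a universal $\alpha>0$ such that, for every $0<\delta\le\alpha$, the number of iterations needed for $\mathbb E\|\hat x-x_\star\|\le1/2$ is as follows.*

| Method | Gradients | Iterations |
|---|---|---|
| DUNAMOO | Noisy | $O(\sqrt\kappa)$ |
| Every rule | Noisy | $\Omega(\sqrt\kappa)$ |
| Every rule | Exact | $\Omega(\kappa)$ |
| Every schedule | Noisy | $\Omega(\kappa^{3/2})$ |

This problem satisfies every hypothesis of Anonymous (2026, Theorem 1). Equal weights already maximize its mixture curvature, so a curvature comparison predicts no benefit from adaptation.

## 7 Conclusion

Adaptive weighting can outrun every preassigned schedule by an unbounded factor, and DUNAMOO does so without modification. In the power-law regime, noise lowers the speed limit from $r^2/\epsilon$ to $r^2/(\sigma\sqrt\epsilon)$, and both orders are attained.

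The lower bounds concern normalized weights and steps at most $1/\beta$. They do not cover momentum, preconditioning or unrestricted Polyak steps. The upper bounds under noise concern quadratics, and their statistical terms dominate on a fixed problem as $\epsilon\to0$. DUNAMOO's acceleration also requires the accuracy window in Eq. (5). Whether an equally simple rule attains Theorem 3 on every design remains open.

## Appendix Guide

Appendices A–C prove Theorems 1–3 and can be read independently. Appendix D proves Corollary 1. All iterates have finite second moments, by induction from smoothness and the noise bounds.

## A Acceleration of DUNAMOO

### A.1 Notation and error terms

Put $\omega=\sqrt\epsilon/\sigma\le\omega_0\le1$. Equation (5) gives $\delta^2\le\omega$ and $\nu\le\omega\sigma^2$. Fix $x^\circ$ with $\|x^\circ\|=r=r(\epsilon)$ and $M(x^\circ)\le\epsilon$.

We omit the index $k$ when possible and mark values at $x_{k+1}$ by a superscript $+$. Write $w=w_k$, $W=w_{k+1}$, and

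$$t_i=c+e_i,\qquad\max_ie_i=-\min_ie_i=R,\qquad T=\max_i|t_i|=|c|+R.$$

Set $\gamma_i=t_ib_i+\zeta_i$ and $G=\max_i\|\gamma_i\|$, so that $\widehat Jw=(t_w+\xi,\gamma_w)$. Let

$$E_k=\omega(T_k^2+\sigma^2),$$

and call a random variable *small* if its conditional absolute mean is at most $CE_k$. The variables

$$G^2,\qquad\max_i|\chi_i|,\qquad\delta G(T+|\xi|),\qquad T\sqrt\epsilon$$

are small. Indeed, $\mathbb E_kG^2\le2\delta^2T^2+2\nu$, the second is covered by Eq. (4), the third is at most $G^2+\delta^2(T+|\xi|)^2$, and the fourth equals $\omega\sigma T$.

The intercept update alone moves the midpoint to

$$c'=c-\eta(t_w+\xi)=\tfrac34c-\tfrac14e_w-\tfrac14\xi,\qquad|c'|\le T+|\xi|.\tag{A.1}$$

The update of $v$ changes each residual by at most $\delta G$. Hence

$$|t_i^+-(c'+e_i)|\le\delta G,\qquad|c^+-c'|\le\delta G,\qquad|e_i^+-e_i|\le2\delta G.\tag{A.2}$$

It follows that $(c^+)^2-(c')^2$ and $\max_i|t_i^+e_i^+-(c'+e_i)e_i|$ are small. It also follows that $\mathbb E_kE_{k+1}\le CE_k$.

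### A.2 The energy and the selected weights

Define

$$\Psi_k=\|x_k-x^\circ\|^2-c_k^2,\qquad P_k=\sum_iw_{k,i}\,t_i(x_k)\,e_i(x_k).$$

**Lemma A.1 (Cancellation of intercept noise).** *We have $\mathbb E_k\Psi_{k+1}\le\Psi_k-\frac12P_k+CE_k$ and $\Psi_k\ge-CE_k$.*

*Proof.* Since $w$ is $\mathcal F_k$-measurable,

$$\begin{aligned}
\mathbb E_k\|x^+-x^\circ\|^2&=\|x-x^\circ\|^2-2\eta\sum_iw_it_i\{t_i-t_i(x^\circ)\}+\eta^2\mathbb E_k\{(t_w+\xi)^2+\|\gamma_w\|^2\},\\
\mathbb E_k(c')^2&=c^2-2\eta ct_w+\eta^2\mathbb E_k(t_w+\xi)^2.
\end{aligned}$$

Subtract the second identity from the first. The terms $\|\gamma_w\|^2$, $\sum_iw_it_it_i(x^\circ)$ and $(c^+)^2-(c')^2$ are small, which proves the drift bound.

Next, $T\le\sqrt{2\epsilon}+\sqrt{1+\delta^2}\,\|x-x^\circ\|$. Therefore

$$\|x-x^\circ\|^2\ge(1-\delta^2)(T-\sqrt{2\epsilon})_+^2\ge T^2-2T\sqrt{2\epsilon}-\delta^2T^2.$$

The second claim follows from $c^2\le T^2$. □

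**Lemma A.2 (Rectification).** *We have $\mathbb E_kP_{k+1}\ge\frac16\sigma R_k+\frac7{16}R_k^2-CE_k$.*

*Proof.* On the simplex, the score in Eq. (2) at a weight $\pi$ is, up to a constant,

$$\sum_i\pi_i(t_i^2+2\chi_i)-\eta(t_\pi+\xi)^2-\eta\|\gamma_\pi\|^2.$$

Put $\tilde c=c-\eta(t_W+\xi)$. Up to a term independent of $i$, the $i$th partial derivative at $W$ is

$$2\tilde ce_i+e_i^2+2\chi_i-2\eta\langle\gamma_W,\gamma_i\rangle.$$

At a maximizer, the $W$-average of the partial derivatives is at least each one of them. Compare with an index satisfying $|e_j|=R$ and $\tilde ce_j=|\tilde c|R$. This gives

$$2(|\tilde c|R-\tilde ce_W)+\Big(R^2-\sum_iW_ie_i^2\Big)\le S:=4\max_i|\chi_i|+G^2.$$

Both brackets are nonnegative, so

$$\tilde ce_W+\sum_iW_ie_i^2\ge|\tilde c|R+R^2-S.$$

Now $c'-\tilde c=(e_W-e_w)/4$. Thus $|\tilde c|\ge|c'|-R/2$, and completing a square gives $(c'-\tilde c)e_W\ge-R^2/16$. Consequently

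$$\sum_iW_i(c'+e_i)e_i\ge|c'|R+\tfrac7{16}R^2-S.$$

The left side differs from $P_{k+1}$ by a small variable, and $S$ is small. Finally, Eq. (A.1) and the symmetry of $\xi$ give $\mathbb E_k|c'|\ge\mathbb E_k|\xi|/4\ge\sigma/6$. □

### A.3 Proof of Theorem 1

**The midpoint.** Equation (A.1) and convexity give $\mathbb E_k(c')^2\le\frac34c^2+\frac14R^2+\sigma^2/16$. For sufficiently small $\omega_0$, we obtain

$$\mathbb E_kc_{k+1}^2\le\tfrac78c_k^2+R_k^2+\sigma^2.$$

Let $X=c_0^2+\sum_{k<K}\mathbb ER_k^2$. Geometric summation yields

$$\mathbb Ec_K^2\le X+8\sigma^2,\qquad\sum_{k=0}^{K+1}\mathbb EE_k\le C\omega(X+K\sigma^2).\tag{A.3}$$

For the last two indices in this sum we used $\mathbb E_kE_{k+1}\le CE_k$.

**The spread.** Sum the drift in Lemma A.1 over $k=0,\dots,K$, and use that lemma's lower bound on $\Psi_{K+1}$. Apply Lemma A.2 to $P_1,\dots,P_K$. Since $\Psi_0=r^2-c_0^2$ and $P_0\ge-c_0^2/4$,

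$$\tfrac78c_0^2+\sum_{k<K}\mathbb E\left[\tfrac1{12}\sigma R_k+\tfrac7{32}R_k^2\right]\le r^2+C\omega(X+K\sigma^2).$$

For sufficiently small $\omega_0$, the left side absorbs $C\omega X$. Hence

$$X+\sigma\sum_{k<K}\mathbb ER_k\le CY,\qquad Y=r^2+K\sigma\sqrt\epsilon.\tag{A.4}$$

This proves the first inequality in Eq. (6).

**The averaged iterate.** Residuals are affine, so

$$K\sqrt{2M(\bar x_K)}\le\Big|\sum_{k<K}c_k\Big|+\sum_{k<K}R_k.$$

Summing Eq. (A.1) and using Eq. (A.2) gives

$$\Big|\sum_{k<K}c_k\Big|\le4|c_0|+4|c_K|+\sum_{k<K}R_k+\Big|\sum_{k<K}\xi_k\Big|+4\sum_{k<K}\delta G_k.$$

By Eqs. (A.3)–(A.4), the first three terms have total expectation at most $C(Y/\sigma+\sigma)$. The fourth has expectation at most $\sigma\sqrt K$. Since $\delta G\le(G^2+\delta^2\sigma^2)/\sigma$, the last has expectation at most $C\sigma^{-1}\sum_{k<K}\mathbb EE_k\le CY/\sigma$. Dividing by $K$ completes the proof. □

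## B Speed Limits

**Lemma B.1 (Displacement of the mean).** *Under Assumption 1 and Eq. (1), the mean output $q=\mathbb E\hat x$ of any rule satisfies, for every $z$,*

$$\|q\|^2-2\langle q,z\rangle\le K\left(\frac{2M(z)}\beta+\frac{\sigma_{\rm g}^2}{\beta^2}\right).\tag{B.1}$$

*Proof.* For $g=\nabla f_w(x)$, convexity gives $\langle g,x-z\rangle\ge\Delta_w(x)-\Delta_w(z)$. Smoothness and alignment give $\|g\|^2\le2\beta\Delta_w(x)$. Thus, for $\eta\le1/\beta$,

$$\|x-\eta g-z\|^2\le\|x-z\|^2+2\eta\Delta_w(z).$$

Conditionally on $\mathcal F_k$, the update noise is centered and adds at most $\sigma_{\rm g}^2/\beta^2$. So $\mathbb E\|x_k-z\|^2-\|z\|^2$ is at most the right side of Eq. (B.1) for each $k\le K$. Jensen's inequality transfers this bound to $q$. □

**Lemma B.2 (Extrapolation).** *Let $\psi:\mathbb R\to[0,\infty)$ be convex and $M_{\rm f}$-self-concordant, with $\psi(\pm1)\le\bar\epsilon$. If $s\ge1$ and $5M_{\rm f}s\sqrt{\bar\epsilon}\le1$, then $\psi(s)\le7s^2\bar\epsilon$.*

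*Proof.* The function $(\psi'')^{-1/2}$ is $M_{\rm f}$-Lipschitz on every interval where $\psi''>0$. Hence $\psi''$ is either identically zero or everywhere positive. In both cases, with $h^2=\psi''(0)$ and $h\ge0$,

$$\frac{h^2}{(1+M_{\rm f}h|t|)^2}\le\psi''(t)\le\frac{h^2}{(1-M_{\rm f}h|t|)^2},$$

where the upper bound requires $M_{\rm f}h|t|<1$. The lower bound gives

$$2\bar\epsilon\ge\psi(1)+\psi(-1)-2\psi(0)=\int_{-1}^1(1-|t|)\psi''(t)\,dt\ge\frac{h^2}{(1+M_{\rm f}h)^2}.$$

Since $M_{\rm f}\sqrt{\bar\epsilon}\le1/5$, this implies $h\le2\sqrt{\bar\epsilon}$. The upper bound then gives $\psi''\le12\bar\epsilon$ on $[0,s]$. Convexity and nonnegativity give $\psi(0)+s\psi'(0)\le s\psi(1)$. Taylor's formula now yields $\psi(s)\le s\bar\epsilon+6s^2\bar\epsilon$. □

*Proof of Theorem 2.* Choose $p$ with $\|p\|\le r/4$ and $M(p)=\bar\epsilon$. The definition of $r$ gives $\bar\epsilon>\epsilon$. If a rule reaches $\epsilon$, its mean output satisfies $\|q\|\ge r$. For $s\ge1$, put $z_s=\frac12(p+q)+\frac s2(p-q)$. Then

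$$\|q\|^2-2\langle q,z_s\rangle=s\|q\|^2-(1+s)\langle p,q\rangle\ge\tfrac12sr^2.\tag{B.2}$$

**Exact gradients and schedules.** Taking $s=1$ and $\sigma_{\rm g}=0$ in Eqs. (B.1)–(B.2) proves Eq. (7). For a schedule on quadratics, $\mathbb Ex_k$ follows the same schedule with exact gradients. This proves (ii).

**Adaptive rules.** Dividing the objectives by $\beta$ replaces $(\bar\epsilon,\sigma_{\rm g},M_{\rm f})$ by $(\bar\epsilon/\beta,\sigma_{\rm g}/\beta,M_{\rm f}\sqrt\beta)$, so assume $\beta=1$. With the convention $1/0=\infty$, choose

$$s=\max\left\{1,\ \frac{\min\{\sigma_{\rm g},1/(5M_{\rm f})\}}{\sqrt{\bar\epsilon}}\right\}.$$

Then $M(z_s)\le7s^2\bar\epsilon$. This is immediate for $s=1$, and otherwise follows from Lemma B.2 applied to each function $t\mapsto\Delta_i(z_t)$. Equations (B.1)–(B.2) give

$$r^2\le K\left(28s\bar\epsilon+2\sigma_{\rm g}^2/s\right).$$

Substituting $s\bar\epsilon\le\bar\epsilon+\sigma_{\rm g}\sqrt{\bar\epsilon}$ and $\sigma_{\rm g}^2/s\le\sigma_{\rm g}(1+5M_{\rm f}\sigma_{\rm g})\sqrt{\bar\epsilon}$ proves (iii).

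**Fixed weights.** Let $x_K(w)$ be the result of $K$ exact gradient steps of size $1/\beta$ on $f_w$. These steps do not increase $f_w$, and for every $z$ they satisfy

$$f_w(x_{k+1})-f_w(z)\le\tfrac\beta2\left(\|x_k-z\|^2-\|x_{k+1}-z\|^2\right).$$

Summing with a nearest $\epsilon$-optimal point $z$ gives $\Delta_w(x_K(w))\le\epsilon+\beta r^2/(2K)\le2\epsilon$.

The sets $C_i=\{w:\Delta_i(x_K(w))\le2\epsilon\}$ are closed, and each $w\in\mathcal S_m$ belongs to some $C_i$ with $w_i>0$. The lemma of Knaster et al. (1929) states that closed sets with this covering property have a common point. That point is the required weighting. □

## C Linear Regression with Label Noise

### C.1 The lower bound and the bound on $L$

Write $t_i(x)=\langle a_i,x\rangle-y_i$ and

$$\mathcal D=\sum_{k<K}\mathbb E\Big[\eta_k\sum_iw_{k,i}t_i(x_k)^2\Big].$$

The mean of update $k$ is $-\sum_i\mathbb E[\eta_kw_{k,i}t_i(x_k)]a_i$. Cauchy–Schwarz therefore gives $\mathbb E\hat x=A^\top z$ with $\|z\|_1\le\sqrt{K\mathcal D}$.

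Choose $x^\circ$ with $\|x^\circ\|^2=B\sigma^2$ and $M(x^\circ)\le\epsilon_0$. Expanding the update and using $\eta_k\le1$ gives

$$\begin{aligned}
\mathbb E_k\|x_{k+1}-x^\circ\|^2-\|x_k-x^\circ\|^2
&\le-\eta_k\sum_iw_{k,i}\{t_i(x_k)^2-2t_i(x_k)t_i(x^\circ)\}+\sigma^2\\
&\le-\tfrac12\eta_k\sum_iw_{k,i}t_i(x_k)^2+4\epsilon_0+\sigma^2.
\end{aligned}$$

Hence $\mathcal D\le4\sigma^2(K+B)$. A rule that reaches $\epsilon$ thus has $L(\epsilon)\le2\sigma(K+B)$, which is the lower bound.

For the last claim of Theorem 3, let $r=r(\epsilon)$. The case $r=0$ is trivial. Otherwise put $\Lambda=r^2/\sqrt\epsilon$ and minimize $\|Ax-y\|_\infty+\|x\|^2/(2\Lambda)$. The optimality condition gives $x=A^\top z$ with $\|z\|_1\le\Lambda$. The minimum is at most $\sqrt{2\epsilon}+\sqrt\epsilon/2\le2\sqrt\epsilon$, so $M(x)\le2\epsilon$.

### C.2 Shifting a label

**Lemma C.1.** *Fix an index $i$ and a number $\phi$ with $|\phi|\le\sigma/4$. Using three batches, a rule that does not know $y$ can perform*

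$$x\longmapsto x-\{t_i(x)-\tilde\xi\}a_i,\qquad\mathbb E\tilde\xi=\phi,\quad\mathbb E\tilde\xi^2\le2\sigma^2,$$

*where $\tilde\xi$ is independent of $x$.*

*Proof.* The rule can read each noisy label from its gradient. By symmetry, assume $\phi\ge0$. Let $\xi_1,\xi_2,\xi_3$ be the three errors in label $i$.

Take a zero step on the first batch and a unit step on objective $i$ on the second. If $\xi_2<\xi_1$, take another unit step on objective $i$ with probability $2\sqrt\pi\phi/\sigma\le1$. In all other cases, take a zero step on the third batch. This decision compares two observed labels and precedes the third batch.

A unit step projects onto the hyperplane defined by the current label. Thus $\tilde\xi=\xi_3$ if the step is repeated, and $\tilde\xi=\xi_2$ otherwise. The mean follows from $\mathbb E[\xi_2\mathbf 1_{\{\xi_2<\xi_1\}}]=-\sigma/(2\sqrt\pi)$. The second moment follows from $\tilde\xi^2\le\xi_2^2+\xi_3^2$. □

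### C.3 The rule

Put $\tau=\sigma/8$, $L=L(\epsilon)$ and $N=\lceil256B+8L/\sigma+100m^2\sigma^2/\epsilon\rceil$.

**Estimation.** Let $\mathcal Y$ be the set of vectors $y'$ for which there exist $x'$ and $z'$ with

$$\|x'\|^2\le B\sigma^2,\quad\|Ax'-y'\|_\infty\le\tau/4,\qquad\|z'\|_1\le L,\quad\|AA^\top z'-y'\|_\infty\le\sqrt{2\epsilon}.$$

This set is compact and convex, and it contains $y$. Take $N$ zero steps, and let $\hat y$ be the Euclidean projection of the average label vector onto $\mathcal Y$. Then

$$\mathbb E\|\hat y-y\|^2\le m\sigma^2/N.\tag{C.1}$$

Let $x',z'$ be the witnesses of least Euclidean norm for $\hat y$. Write $\hat t_i(x)=\langle a_i,x\rangle-\hat y_i$ and $p^\circ=A^\top z'$.

**Tracking.** The rule next runs $2N$ rounds of three batches, following a path $p_0=0,p_1,\dots$ determined by $\hat y$. Unused batches receive zero steps.

1. *Descent.* While some $|\hat t_i(p_j)|>\tau$, take the first such $i$ and set $p_{j+1}=p_j-\tau\operatorname{sign}(\hat t_i(p_j))a_i$. The rule takes one ordinary step on objective $i$, of size $\tau/|\hat t_i(p_j)|$. Each round decreases $\|p_j-x'\|^2$ by at least $\tau^2/2$. This phase therefore ends after $N_1\le128B$ rounds, at a point $A^\top z''$ with $\|z''\|_1\le\tau N_1$.

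2. *Transport.* For $N_1\le j<N$, set $p_{j+1}=p_j-\tau A^\top\theta$, where $\theta=(z''-z')/\{\tau(N-N_1)\}$. The choice of $N$ gives $\|\theta\|_1\le1$. The path ends at $p^\circ$, and all $|\hat t_i|$ are at most $\tau$ along it, by convexity. The rule draws $i$ with probability $|\theta_i|$ and applies Lemma C.1 with $\phi=\hat t_i(p_j)-\tau\operatorname{sign}\theta_i$. With the remaining probability it does nothing.

3. *Averaging.* For $N\le j<2N$, keep $p_{j+1}=p^\circ$. The rule draws $i$ uniformly and applies Lemma C.1 with $\phi=\hat t_i(p^\circ)$.

Let $X_j$ be the iterate at the start of round $j$. The output is $\hat x=N^{-1}\sum_{j=N}^{2N-1}X_j$, and $K=7N$.

### C.4 The tracking error

Condition on $\hat y$. Every round has the form

$$X_{j+1}=X_j-\lambda\{t_i(X_j)-\tilde\xi\}a_i,$$

where $\lambda\in[0,1]$ and $(i,\lambda,\tilde\xi)$ is independent of earlier rounds. By construction,

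$$Z_j=-\lambda\{\hat t_i(p_j)-\tilde\xi\}a_i-(p_{j+1}-p_j)$$

has mean zero. In the first phase its covariance is $\lambda^2\sigma^2a_ia_i^\top$. In the other two, the conditional second moment of $\hat t_i(p_j)-\tilde\xi$ is at most $(\tau+\sqrt2\sigma)^2\le3\sigma^2$. Thus in every phase

$$\mathbb EZ_jZ_j^\top\preceq3\sigma^2\,\mathbb E[\lambda a_ia_i^\top].\tag{C.2}$$

Write $X_j-p_j=d_j+h_j$, where $d_0=h_0=0$ and

$$d_{j+1}=(I-\lambda a_ia_i^\top)d_j-\lambda(\hat y_i-y_i)a_i,\qquad h_{j+1}=(I-\lambda a_ia_i^\top)h_j+Z_j.$$

Bars denote averages over $N\le j<2N$. Put $H=A^\top A/m$, so that $0\preceq H\preceq I$.

**Estimation error.** Convexity of the square in direction $a_i$ gives

$$\|d_{j+1}\|^2\le\|d_j\|^2-\lambda\langle a_i,d_j\rangle^2+\|\hat y-y\|^2.$$

Summing over all rounds gives $\sum_{j=N}^{2N-1}\mathbb E\,d_j^\top Hd_j\le2N\|\hat y-y\|^2$. By Jensen's inequality, $\mathbb E\|A\bar d\|^2\le2m\|\hat y-y\|^2$.

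**Fluctuations.** The vector $h_j$ is centered and independent of round $j$, so its cross terms with $Z_j$ vanish. Since $(I-\lambda a_ia_i^\top)^2\preceq I-\lambda a_ia_i^\top$, Eq. (C.2) and induction give $\Gamma_j:=\mathbb Eh_jh_j^\top\preceq3\sigma^2I$. In the last phase, $\mathbb E[h_l\mid h_j]=(I-H)^{l-j}h_j$ for $l\ge j$. Therefore

$$\mathbb E\|A\bar h\|^2\le\frac{2m}{N^2}\sum_{j=N}^{2N-1}\sum_{s\ge0}\operatorname{tr}\{H(I-H)^s\Gamma_j\}\le\frac{6m\sigma^2\operatorname{rank}H}N\le\frac{6m^2\sigma^2}N.$$

**Conclusion.** We have

$$\|A\hat x-y\|_\infty\le\sqrt{2\epsilon}+\|\hat y-y\|+\|A\bar d\|+\|A\bar h\|.$$

Remove the conditioning and use Eq. (C.1). The root mean square of the right side is at most $\sqrt{2\epsilon}+5m\sigma/\sqrt N\le2\sqrt\epsilon$. Hence $\mathbb EM(\hat x)\le2\epsilon$, which completes the proof of Theorem 3. □

## D Proof of Corollary 1

**DUNAMOO.** Apply Theorem 1 with $\sigma=1$, $\nu=\alpha\delta$ and $\sqrt\epsilon=2\alpha\delta$. Equation (5) holds when $\delta\le\alpha\le\omega_0/2$. Here $r(\epsilon)\le1$, $R=\delta|v-1|$ and $|u|\le\sqrt{2M}$. For $K\ge1/(\alpha\delta)$, Eq. (6) gives

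$$\mathbb E|\bar v_K-1|+\mathbb E|\bar u_K|\le C\alpha.$$

Fix $\alpha$ small enough that the right side is at most $1/2$.

**Arbitrary rules.** A successful output has $\mathbb E\hat v\ge1/2$. Lemma B.1 with $z=(0,-s)$, $s>0$ and $\beta=2$ gives

$$s\le K\left\{\tfrac12\delta^2(1+s)^2+\tfrac14\sigma_{\rm g}^2\right\}.$$

With exact gradients, $s=1$ gives $K\ge1/(2\delta^2)$. With the stated noise, $\sigma_{\rm g}^2\le2$, and $s=1/\delta$ gives $K\ge1/(3\delta)$.

**Schedules.** Put $s_k=w_{k,+}-w_{k,-}\in[-1,1]$. The recursion is

$$u_{k+1}=u_k-\eta_k\{u_k+s_k\delta(v_k-1)+\xi_k\},\qquad v_{k+1}=v_k-\eta_k\{s_k\delta u_k+\delta^2(v_k-1)+\zeta_k\}.$$

For a schedule, the output is therefore affine in the noise:

$$\hat v=\mathbb E\hat v+\sum_{k<K}(\rho_k\xi_k+\theta_k\zeta_k),$$

with deterministic coefficients. Evaluate this identity on the input $\xi_k=0$, $\zeta_k=\delta^2-s_k\delta u_k$. Induction gives $v_k=0$, $|u_k|\le\delta$ and $|\zeta_k|\le2\delta^2$. A successful schedule thus satisfies

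$$\tfrac12\le\mathbb E\hat v\le2\delta^2\sqrt K\,\|\theta\|.$$

Under the actual noise, $\hat v$ is Gaussian with variance at least $\alpha\delta\|\theta\|^2$. Hence

$$\tfrac12\ge\mathbb E|\hat v-1|\ge\sqrt{2\alpha\delta/\pi}\,\|\theta\|,$$

so $\alpha\delta\|\theta\|^2\le1$. Combining the two displays gives $K\ge\alpha/(16\delta^3)$. Substituting $\kappa=2/\delta^2$ proves all four rows. □
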